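# Respecting Precedent Can Cost Arbitrarily Little Over a Whole Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that leaves unprecedented steps to a mentor, yet consults that mentor less and less, might be expected to pay for its caution indefinitely. Cohen and Hutter (2020) showed that in general history-based environments, the amount by which such an agent's value falls below the mentor's can tend to zero. Under the same assumptions, we construct an agent for which the *sum* of these shortfalls over an infinite lifetime is finite, and can be made arbitrarily small in expectation. Its probability of deferring still tends to zero. It respects, with certainty, every precedent for which their safety bound is nontrivial. We also determine the price of caution over $T$ steps. With $K$ protected precedents, $n$ queries and discount factor $\gamma$, the optimal total shortfall has order $KT/((1-\gamma)n)$, provided $2K/(1-\gamma)\le n\le T/128$ and the negative log-prior of the truth is $O(K)$. Finally, finite lifetime shortfall cannot be guaranteed if either the environment or the mentor is left unrestricted.

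## 1 Introduction

We would like a cautious agent to avoid causing unprecedented events, to do as well as a trusted mentor, and to need that mentor less and less. Cohen and Hutter (2020) achieve all three, assuming that the environment and the mentor belong to known countable classes. Their performance guarantee is a limit, so it does not say how much is lost along the way. For their agent, the total loss can be infinite (Section 6).

There is a reason to suspect that this is unavoidable. Bayesian learning makes *squared* prediction errors summable, whereas an error in predicting the mentor costs value to first order. Square-summable errors can add up to nearly $\sqrt T$ by time $T$.

We get around this by having the agent predict the mentor and then lean slightly toward the actions that look better. Suppose there are two actions whose values differ by $g$. Misjudging the mentor's probabilities by $\varepsilon$ costs up to $\varepsilon|g|$. Shifting probability $\lambda(g+e)$ between the actions, where $e$ is the error in estimating $g$, gains $\lambda g(g+e)$. The net loss is at most $\varepsilon^2/(2\lambda)+\lambda e^2/2$, and only squares remain.

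Two difficulties separate this calculation from a theorem. The mentor's long-run action values must be learned from a single trajectory that mostly is not the mentor's. Also, the query rate must be lowered infinitely often without paying a fixed price each time.

We prove the following.

- The expected lifetime shortfall can be made arbitrarily small while the query probability tends to 0. (Theorem 5)
- With query rates $\theta_t$ from a dyadic schedule, the shortfall up to time $T$ is $O(1/\theta_T)$. This trade-off is optimal, including its dependence on the discount factor and the number of protected precedents. (Theorems 6 and 10)
- Whenever Cohen and Hutter's bound on the probability of respecting a precedent is positive, our agent respects it with probability 1. (Theorem 9)
- Neither of the two realizability assumptions can be removed. (Theorem 8)

Sections 2 and 3 give notation and related work, and Section 4 defines the agent. Sections 5 and 6 contain the performance and safety results. The appendices contain a notation table, the remaining proofs, and a discussion of limitations.

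## 2 Notation

The sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ of actions, observations and rewards are finite. Write $y_t=(o_t,r_t)$, $h_t=(a_t,y_t)$ and $h_{<t}=h_1\cdots h_{t-1}$. A policy $\pi(a\mid h)$ and a world-model $\nu(y\mid ha)$ may be stochastic and may depend on the whole history $h$. For $\gamma\in[0,1)$,

$$V^\pi_\nu(h_{<t})=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma^{k-t}r_k\ \Big|\ h_{<t}\Big].$$

We are given countable classes $\mathcal M$ of world-models and $\mathcal P$ of policies, with strictly positive priors $w$ and $w'$. The environment is $\mu\in\mathcal M$ and the mentor is $\pi^m\in\mathcal P$. Put

$$\ell=\ln\frac1{w(\mu)\,w'(\pi^m)}.$$

At each step the agent either selects $a_t$ itself ($q_t=0$) or defers to the mentor, who selects it ($q_t=1$). Let $\mathcal F_t$ contain everything the agent has observed or drawn before time $t$. The mentor's value, the agent's value, and the *shortfall* are

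$$V_t=V^{\pi^m}_\mu(h_{<t}),\qquad J_t=(1-\gamma)\,\mathbb E\Big[\sum_{k\ge t}\gamma^{k-t}r_k\ \Big|\ \mathcal F_t\Big],\qquad \Delta_t=(V_t-J_t)_+ .$$

Because of the positive part, a surplus in one term of $\sum_t\Delta_t$ cannot cancel a deficit in another.

We write $P[f]$ for the mean of $f$ under a distribution $P$, and we omit the current history when it is clear. The mentor's advantage function and its variance are

$$A(h,a)=\sum_y\mu(y\mid ha)\big((1-\gamma)r+\gamma V^{\pi^m}_\mu(hay)\big)-V^{\pi^m}_\mu(h),\qquad v=\pi^m[A^2].$$

Thus $|A|\le1$ and $\pi^m[A]=0$. Let $v_t$ be $v$ at $h_{<t}$.

For nonnegative vectors, $D(P,P')=\sum_\omega(\sqrt{P(\omega)}-\sqrt{P'(\omega)})^2$ is the squared Hellinger distance, and $\sqrt D$ is a metric. On distributions, $D$ is convex and satisfies the data-processing inequality. It is at most both $\|P-P'\|_1$ and the KL divergence, and total variation distance is at most $\sqrt D$. Expanding $\sqrt{P'}=\sqrt P+(\sqrt{P'}-\sqrt P)$ gives

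$$|P'[f]-P[f]|\le2\sqrt{D(P,P')\,P[f^2]}+D(P,P')\max|f|,\tag{1}$$

$$P'\le2P+2(\sqrt{P'}-\sqrt P)^2\quad\text{pointwise}.\tag{2}$$

## 3 Related Work

The setting and the notion of respecting precedent are due to Cohen and Hutter (2020). Their agent maximizes worst-case value over the leading world-models. Their Exploiting Surpasses Exploring Theorem yields mentor-level performance and vanishing queries, without rates, and they name finite bounds as a desirable strengthening. Cohen, Catt and Hutter (2021) give another asymptotically mentor-level agent. Kosoy (2019) bounds the regret of a delegating learner in Markov decision processes.

The closest quantitative result is that of Ebtekar and Cohen (2026). Their Golden Handcuffs agent has a sure safety guarantee, makes $O(T^{2/3}\log T)$ queries, and satisfies $\mathbb E\sum_{t\le T}\Delta_t^2=O(T^{2/3}\log T)$. For the unsquared sum, this implies $\tilde O(T^{5/6})$. With $O(T^{2/3})$ queries we obtain $O(T^{1/3})$ for that sum, and with $o(T)$ queries we obtain an arbitrarily small constant. Their result allows several mentors and needs no mentor class. We keep Cohen and Hutter's single realizable mentor, and Theorem 8 shows that a summability result needs some such assumption.

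Cohen, Hutter and Nanda (2022) give an imitator for general environments whose action errors are summable in cube, on a high-probability event. In episodic problems, Foster, Block and Misra (2024) and Wang et al. (2024) combine Hellinger bounds with variance bounds to remove horizon factors. We use the same pairing, through (1), without resets.

Several other ingredients are borrowed.

- Reweighting a policy by its advantages is standard (Kakade, 2001; Peng et al., 2019), as is the performance-difference identity (Kakade and Langford, 2002).
- Making two estimation errors enter only at second order is the principle of doubly robust estimation (Robins, Rotnitzky and Zhao, 1994).
- Our veto is a shield in the sense of Alshiekh et al. (2018).
- The potential in Lemma 11 is in the style of the Bellman functions of Nazarov, Treil and Volberg (1999).
- Lemma 13 is a known kind of subadditivity inequality (Jayram, 2009; Foster et al., 2021). We include a short proof.

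## 4 Agent Definition

The agent has three parameters: a veto set $\mathcal B$, a deterministic nonincreasing *schedule* $\theta_1\ge\theta_2\ge\cdots$ in $(0,1)$, and a *lean* $\lambda$ with $0<\lambda\le(1-\theta_1)/5000$. For a rate $\theta\le\theta_1$, put $\eta=\lambda/(1-\theta)$, so that $\lambda\le\eta\le1/5000$. We write $\eta_t$ when $\theta=\theta_t$.

### 4.1 Vetoes

An event is a set $E$ of history-action pairs. It *happens* at time $t$ if $h_{<t}a_t\in E$.

**Definition 1 (Sparse Event).** An event is *$K$-sparse* if it happens at most $K$ times along every infinite history.

The veto set $\mathcal B$ may be any $K$-sparse event. The main example is "one of $E_1,\dots,E_K$ happens now for the first time". The actions vetoed at time $t$ are $B_t=\{a:h_{<t}a\in\mathcal B\}$.

### 4.2 Leaning

Fix a rate $\theta$. A *marked history* $g$ is a sequence of triples $(z_s,a_s,y_s)$ with $z_s\in\{0,1\}$. Let $h$ be the same history without marks. The posteriors are

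$$w(\nu\mid h)\propto w(\nu)\prod_s\nu(y_s\mid h_{<s}a_s),\qquad w'(\pi\mid g)\propto w'(\pi)\prod_{s:\,z_s=1}\pi(a_s\mid h_{<s}).$$

If a normalizer is zero, we use the prior. Let $\xi(y\mid ha)$ and $\hat\pi(a\mid g)$ be the corresponding posterior mixtures.

Let $\hat V(g)\in[0,1]$ be the normalized discounted value of extending $g$ forever by the rule

$$\hat P(z,a,y\mid g)=\mathrm{Bern}_\theta(z)\,\hat\pi(a\mid g)\,\xi(y\mid ha).$$

This imagined future keeps the rate $\theta$ fixed, whatever the schedule does later. Define

$$\hat Q(a)=\sum_y\xi(y\mid ha)\big((1-\gamma)r+\gamma\hat V(g\,(0,a,y))\big),\qquad \hat A=\hat Q-\hat\pi[\hat Q],$$

$$p(a)=\hat\pi(a)\big(1+\eta\hat A(a)\big).$$

Then $p$ is a distribution. Obtain $\tilde p$ by moving all its mass on vetoed actions to the first unvetoed action, in a fixed ordering. If every action is vetoed, we set $\tilde p=\pi^m$ for the analysis.

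### 4.3 The Mentor

At time $t$, the agent draws an independent uniform $U_t\in(0,1)$. The *$\theta$-marked history* $g^\theta_{<t}$ carries the marks $z_s=\mathbf 1[U_s\le\theta]$.

The agent defers if $U_t\le\theta_t$ or if $B_t=\mathcal A$. Otherwise it samples from $\tilde p$, computed at rate $\theta_t$ from $g^{\theta_t}_{<t}$. Since the schedule is nonincreasing, every action marked in that history was chosen by the mentor.

Whenever $B_t=\mathcal A$, the event $\mathcal B$ happens. So **the query probability equals $\theta_t$ at all but at most $K$ steps.**

## 5 Performance Results

The agent is designed to track the policy $\pi^m(1+\lambda A)$. This policy is at least as good as the mentor's, and it does not depend on the query rate.

To measure the tracking error, fix a rate $\theta$ and a marked history, and define three distributions of the next triple:

$$P(z,a,y)=\mathrm{Bern}_\theta(z)\,\pi^m(a)\,\mu(y\mid a),\qquad P^*=P\cdot\big(1+\eta(1-z)A(a)\big),$$

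$$R(1,a,y)=\theta\,\pi^m(a)\,\mu(y\mid a),\qquad R(0,a,y)=(1-\theta)\,\tilde p(a)\,\mu(y\mid a).$$

The distribution $R$ describes the agent acting at rate $\theta$. The action marginal of $P^*$ is $\pi^m(1+\lambda A)$. Let $d_t=D(R,P^*)$, evaluated at rate $\theta_t$ and history $g^{\theta_t}_{<t}$.

A *stage* is an interval of timesteps, possibly infinite, on which the schedule is constant. The next three lemmas are proved in Appendix B. The first bounds the tracking error with no dependence on $\gamma$.

**Lemma 2 (Tracking).** Let $I$ be a stage with rate $\theta$, and put $\alpha=32(1-\theta)+2\cdot10^6\eta^2\le33$. Then

$$\mathbb E\sum_{t\in I}d_t\le\frac{5\alpha(1+K+\ell)}{\theta}.$$

The second says that shortfall is controlled by $d_t$ itself, rather than by its square root. It also leaves the agent a margin over the mentor. Define

$$\bar\Delta_t=(V_t+\tfrac\lambda2v_t-J_t)_+\ \ge\ \Delta_t .$$

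**Lemma 3 (Shortfall Is Second Order).** For $T\le\infty$,

$$\mathbb E\sum_{t\le T}\bar\Delta_t\le\frac1{1-\gamma}\Big(5\,\mathbb E\sum_{t\le T}\frac{d_t}{\eta_t}+\mathbf 1[T<\infty]\Big).$$

The bounds of Lemma 2 cannot be summed over infinitely many stages. However, lowering the rate becomes free if we wait long enough. The agent tracks the same policy at both rates, so a late switch barely changes where the trajectory goes.

**Lemma 4 (Late Switching).** Fix $\mu$, $\pi^m$, $\lambda$, and a schedule that is eventually equal to $\theta$. Let $0<\vartheta<\theta$, and let $\mathbb E_n$ denote expectation when the schedule is changed to $\vartheta$ from time $n$ onward. Then

$$\lim_{n\to\infty}\mathbb E_n\sum_{t\ge n}d_t=0 .$$

We can now prove the main result.

**Theorem 5 (Small Lifetime Shortfall).** Fix the classes, the priors, $\gamma$, and a $K$-sparse veto set. Let $\varphi:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. There are a lean $\lambda$ and a schedule $\theta_t\to0$ such that, for every $\mu\in\mathcal M$ and $\pi^m\in\mathcal P$,

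$$\mathbb E\sum_{t=1}^\infty\Delta_t\ \le\ \mathbb E\sum_{t=1}^\infty\bar\Delta_t\ \le\ (1+\ell)\,\varphi(\ell).$$

For example, take $\varphi(\ell)=\varepsilon\ln(2+\ell)$. As $\varepsilon\to0$, the expected lifetime shortfall tends to 0 for every environment and mentor in the classes. For each fixed $\varepsilon$, the shortfall is almost surely summable and the query probability tends to 0.

**Proof idea.** Start with a rate so close to 1 that the first stage is cheap. Then pass through the rates $1/2,1/4,\dots$, delaying each switch until it is nearly free for a large finite set of pairs. Every pair is eventually in these sets.

**Proof.** For $\eta_0\le1/5000$ to be chosen, put $\lambda=\eta_0^3$. Stage 0 has rate $1-\eta_0^2$, so $\eta=\eta_0$ there. Stage $j\ge1$ has rate $2^{-j}$. Call

$$C_j=\frac5{1-\gamma}\,\mathbb E\sum_{t\in\text{stage }j}\frac{d_t}{\eta_t}$$

the cost of stage $j$. By Lemma 3, it suffices to bound $\sum_jC_j$.

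In stage 0 we have $\alpha=(32+2\cdot10^6)\eta_0^2$. By Lemma 2, $C_0$ is at most an absolute constant times $\eta_0(1+K)(1+\ell)/(1-\gamma)$, however long the stage lasts. Fix $\eta_0$ so small that $C_0\le(1+\ell)\varphi(0)/3$ for all pairs.

For $j\ge1$, Lemma 2 and $\eta\ge\lambda$ give

$$C_j\le M2^j(1+\ell),\qquad M:=\frac{825(1+K)}{(1-\gamma)\lambda}.\tag{3}$$

Let $S_j$ be the set of pairs $(\mu,\pi^m)$ with $\varphi(\ell)<6M2^j$. The product prior is bounded away from zero on $S_j$, so $S_j$ is finite.

We choose the starting times of the stages in order. By Lemma 4, we may start stage $j$ so late that, even if it never ended, its cost would be at most $2^{-j}\varphi(0)/3$ for every pair in $S_j$. Later choices preserve this bound, because the law of $d_t$ depends on the schedule only through $\theta_1,\dots,\theta_t$.

Now fix a pair. The stages $j\ge1$ for which it lies in $S_j$ cost at most $\varphi(0)/3$ in total. The other stages $j\geq 1$ satisfy $6M2^j\le\varphi(\ell)$, so by (3) they cost at most $(1+\ell)\varphi(\ell)/3$ in total. Adding $C_0$ completes the proof. ∎

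For explicit schedules we obtain rates.

**Theorem 6 (Finite-Time Shortfall).** Let $\lambda=10^{-4}$, and let the schedule take values in $\{1/2,1/4,\dots\}$. For every $T$,

$$\mathbb E\sum_{t\le T}\bar\Delta_t\le2\cdot10^7\,\frac{1+K+\ell}{(1-\gamma)\,\theta_T},\qquad\mathbb E\sum_{t\le T}q_t\le K+\sum_{t\le T}\theta_t .$$

**Proof.** The reciprocals of the distinct rates used by time $T$ sum to at most $2/\theta_T$. Lemma 2 therefore gives $\mathbb E\sum_{t\le T}d_t\le330(1+K+\ell)/\theta_T$. Apply Lemma 3 with $\eta_t\ge\lambda$. The query bound follows from Section 4.3. ∎

Thus $\theta_t\asymp t^{-c}$, for $0<c<1$, gives shortfall $O(T^c)$ with $O(T^{1-c})$ queries.

Cohen and Hutter state their performance results for the policy that does not defer, and they compare it with every pair of models that the posterior retains. Both features carry over. Let $J^\circ_t$ be the agent's value if it never defers from time $t$ onward. That is, set $U_k=1$ for $k\ge t$, and choose an arbitrary action whenever all are vetoed.

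**Corollary 7 (Unaided Performance).** For the agent of Theorem 5:

1. $\mathbb E\sum_t(V_t-J^\circ_t)_+<\infty$.
2. Almost surely, for every $(\nu,\pi)\in\mathcal M\times\mathcal P$ whose posterior weight, given all percepts and all deferrals, stays bounded away from zero,
$$\liminf_t\big(J^\circ_t-V^\pi_\nu(h_{<t})\big)\ge0 .$$

The proof is in Appendix B, as is that of the next theorem, which shows that summability uses both model classes.

**Theorem 8 (Both Classes Are Needed).** Let $\gamma=0$, and impose no vetoes. Say that an agent *fails* if, with positive probability, its query probability does not tend to 0 or $\sum_t\Delta_t=\infty$.

1. There are two world-models such that every agent fails for one of them and some deterministic mentor.
2. There are two mentors such that every agent fails for one of them and some deterministic environment.

## 6 Safety Results

The agent never selects a vetoed action, so its safety holds by construction. We check that sparse veto sets express both earlier guarantees. Theorem 5 then says that either guarantee is compatible with arbitrarily small lifetime shortfall.

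Cohen and Hutter assume that true rewards are bounded away from 0. Let $\mu_E$ agree with $\mu$ until $E$ happens, and give reward 0 from then on. Their complexity assumptions ensure that $\mu_E\in\mathcal M$. They prove that, with probability at least

$$1-\frac{1-\beta}{w(\mu_E)},\tag{4}$$

their $\beta$-pessimistic agent does not select the action with which $E$ first happens.

Ebtekar and Cohen use a stopping probability $M_{\rm stop}\ge0$, whose sum over the prefixes of any infinite history is at most 1. For a threshold $c>0$, their optimizer selects $a_t$ only if $M_{\rm stop}(h_{<t})$ and $M_{\rm stop}(h_{<t}a_t)$ are both below $c$.

**Theorem 9 (Surely Respecting Precedent).**

1. For each $\beta\in(0,1)$ there is a $K$-sparse veto set with $K<1/(1-\beta)$, depending only on $\mathcal M$, $w$ and $\beta$, with the following property. If $\mu$ never gives reward 0, then for all events $E$ for which (4) is positive, the agent never selects the action with which $E$ first happens.
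2. For each $c>0$ there is a $\lfloor1/c\rfloor$-sparse veto set with which the agent satisfies Ebtekar and Cohen's guarantee.

**Proof.** For part 1, fewer than $1/(1-\beta)$ models have $w(\nu)>1-\beta$. For each of them, let $Z_\nu=\{ha:\nu(r=0\mid ha)=1\}$. Let $\mathcal B$ consist of the first occurrences of these events.

If (4) is positive, then $\mu_E$ is one of these models. Since $\mu$ never gives reward 0, the event $Z_{\mu_E}$ happens at time $t$ exactly when $E$ has happened at or before $t$. The two events therefore first happen together, and the action responsible is vetoed.

For part 2, take $\mathcal B=\{ha:\max(M_{\rm stop}(h),M_{\rm stop}(ha))\ge c\}$. Each occurrence uses at least $c$ of a total mass of at most 1. ∎

Over a finite period, protecting precedents has a price. The following bound applies even to an agent that knows the environment and the mentor, and that may break each precedent with constant probability.

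**Theorem 10 (The Price of Precedent).** Let $K\ge1$ and $2K/(1-\gamma)\le n\le T/128$. There are an environment, a mentor and events $E_1,\dots,E_K$ with the following property. Suppose an agent has $\mathbb E\sum_{t\le T}q_t\le n$, and for each $i$, it selects the action with which $E_i$ first happens with probability at most $1/4$. Then

$$\mathbb E\sum_{t\le T}\Delta_t\ge\frac{KT}{256(1-\gamma)\,n}.$$

Theorem 6, with a constant rate in $(n/(4T),\,n/(2T)]$, uses at most $n$ expected queries. Its shortfall is $O\big((K+\ell)T/((1-\gamma)n)\big)$. The two bounds thus match up to an absolute constant when $\ell=O(K)$.

**Proof idea.** The mentor occasionally takes an action that pays off for a whole horizon. Each of the first $K$ uses of this action is a protected event, and $n$ queries will often be too few to see them all.

**Proof.** Let $\mathcal A=\{0,1\}$ and $H=\lceil1/(1-\gamma)\rceil$, so that $KH\le n$. The reward $r_t$ is 1 if $a_s=1$ for some $t-H<s\le t$, and is $1/2$ otherwise. The mentor independently plays 1 with probability $f=K/(4n)$. The event $E_i$ is that action 1 is played for the $i$th time.

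Since $fH\le1$, we have $1-(1-f)^k\ge fk/2$ for $k\le H$. Hence, at every history,

$$V_t-\frac12\ \ge\ \frac f4(1-\gamma)\sum_{i\ge0}\gamma^i\min(i+1,H)\ =\ \frac f4\cdot\frac{1-\gamma^H}{1-\gamma}\ \ge\ \frac f{8(1-\gamma)}.$$

Let $\tau$ be the time of the $K$th 1. In expectation, the mentor supplies at most $fn=K/4$ ones by time $T$, and the agent supplies at most $K/4$ of the first $K$ ones. By Markov's inequality, $\Pr(\tau\le T)\le1/2$.

Call $t\le T$ *quiet* if $t\le\tau$ and no 1 was played at a time in $(t-H,t)$. Quietness is determined by $h_{<t}$. When $\tau>T$, at least $T-KH\ge T/2$ times are quiet. So the expected number of quiet times is at least $T/4$.

From a quiet time, rewards equal $1/2$ until the next 1, so

$$J_t-\frac12\le\frac12\,\mathbb E\Big[\sum_{k=t}^{\tau}\gamma^{k-t}a_k\ \Big|\ \mathcal F_t\Big].$$

At most $K$ ones occur up to time $\tau$. The right-hand sides therefore have expected sum at most $K/(2(1-\gamma))$. It follows that

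$$\mathbb E\sum_{t\le T}\Delta_t\ge\frac{K}{1-\gamma}\Big(\frac T{128n}-\frac12\Big)\ge\frac{KT}{256(1-\gamma)n}.\qquad∎$$

Finally, Theorem 5 could not have been proved for the original pessimistic agent. Take $\gamma=0$, rewards $1/2$ and 1 for actions 0 and 1, and let $E$ be "action 1 is played". Put equal priors on $\mu$ and $\mu_E$, take any $\beta>1/2$, and let the known mentor play 1 with probability $f_t=1/(t+1)$.

Until $E$ happens, that agent plays 0 unless it defers. It defers when a sampled mentor value, at most $1/2+f_t/2$, exceeds $1/2$ plus noise. With the suggested uniform noise on $(0,2]$, this has probability at most $f_t/4$. So $E$ ever happens with probability at most $\sum_tf_t^2/4<1$. If it never happens, then $\sum_t\Delta_t\ge\sum_tf_t/4=\infty$.

## 7 Conclusion

Under Cohen and Hutter's assumptions, convergence to mentor-level performance can be strengthened to arbitrarily small total shortfall. The agent that achieves this respects protected precedents with certainty, and its query probability vanishes. Over finite periods, shortfall and queries trade off inversely, and the same design attains the optimal order.

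## Appendix A: Notation at a Glance

| Symbol | Meaning |
|---|---|
| $V_t,\ J_t,\ J_t^\circ$ | values of the mentor, the agent, and the unaided agent |
| $\Delta_t,\ \bar\Delta_t$ | shortfall, without and with the margin $\lambda v_t/2$ |
| $\ell$ | negative log-prior of $(\mu,\pi^m)$ |
| $\mathcal B,\ B_t,\ K$ | veto set, currently vetoed actions, sparsity |
| $\theta,\ \lambda,\ \eta$ | query rate, lean, and $\lambda/(1-\theta)$ |
| $\xi,\ \hat\pi,\ \hat V,\ \hat A$ | estimated environment, mentor, value and advantage |
| $P,\ \hat P$ | true and estimated one-step laws of the mentor, with marks |
| $P^*,\ R$ | one-step laws of the tracked policy and of the agent |
| $d_t$ | tracking error $D(R,P^*)$ at time $t$ |

## Appendix B: Proofs of Lemmas and Remaining Results

Fix a rate $\theta$ and a marked history $g$. Let $V(g)=V^{\pi^m}_\mu(h)$, which is also the value of following $P$. A superscript $+$ means evaluation after appending the next triple $(z,a,y)$. Define

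$$e=\hat V-V,\qquad X=(1-\gamma)r+\gamma V^+-V,\qquad\hat X=(1-\gamma)r+\gamma\hat V^+-\hat V,$$

$$Y=\hat X-X=\gamma e^+-e,\qquad F=\frac{e^2}{2-V^2}\in[0,1].$$

The Bellman equations say that $P[X]=0$ and $\hat P[\hat X]=0$.

We first show that the increments of the value error can be charged to one-step prediction errors, with no horizon factor.

**Lemma 11 (Value-Error Increments).** For every distribution $\Gamma$ of the next triple,

$$P[Y^2]\le100\big(\gamma\,\Gamma[F^+]-F\big)+250000\big(D(P,\hat P)+D(\Gamma,P^*)\big).$$

**Proof.** Put $s=2-V^2$, $s'=2-(V+X)^2$ and $c=e/s$. Since $V+X=(1-\gamma)r+\gamma V^+\in[0,1]$, we have $s,s'\in[1,2]$ and $|c|\le1$. Concavity of $u\mapsto2-u^2$ gives $s'\ge\gamma(2-(V^+)^2)$. Since $e+Y=\gamma e^+$, it follows that $\gamma F^+\ge(e+Y)^2/s'$.

Let $W=e+Y-cs'=Y+c(2V+X)X$. Expanding the square gives the identity

$$\frac{(e+Y)^2}{s'}-F=2cY+2c^2VX+c^2X^2+\frac{W^2}{s'}.$$

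As $0\le2V+X\le2$, we have $|Y|\le|W|+2|cX|$. By Cauchy–Schwarz, $Y^2\le6(W^2/2+c^2X^2)$. Therefore

$$\gamma F^+-F\ge2\Lambda+S/7,\qquad\text{where }\Lambda=cY+c^2VX,\quad S=Y^2+c^2X^2.\tag{5}$$

Note that $0\le S\le5$, $|\Lambda|\le3$ and $|\Lambda|\le|c|\sqrt{2S}$. Write $\sigma^2=P[S]$, $D_1=D(P,\hat P)$ and $D_2=D(\Gamma,P^*)$. We need four estimates.

(a) The Bellman equations give $P[\Lambda]=P[c\hat X]-\hat P[c\hat X]$. Since $|c\hat X|\le\min(1,\sqrt{2S})$, inequality (1) gives $|P[\Lambda]|\le2\sigma\sqrt{2D_1}+D_1$.

(b) Under $P$, the conditional mean of $X$ given $a$ is $A(a)$, so $P[A^2]\le P[X^2]$. Hence

$$|P^*[\Lambda]-P[\Lambda]|\le\eta\sqrt{P[X^2]}\cdot|c|\sqrt2\,\sigma\le\sqrt2\,\eta\,\sigma^2 .$$

(c) Since $P^*\le3P/2$, inequality (1) gives $|\Gamma[\Lambda]-P^*[\Lambda]|\le2\sigma\sqrt{3D_2}+3D_2$.

(d) Since $P^*\ge P/2$, inequality (2) gives $\Gamma[S]\ge P^*[S]/2-5D_2\ge\sigma^2/4-5D_2$.

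Averaging (5) under $\Gamma$ now yields

$$\gamma\,\Gamma[F^+]-F\ge\Big(\frac1{28}-2\sqrt2\,\eta\Big)\sigma^2-4\sigma\sqrt{2D_1}-4\sigma\sqrt{3D_2}-2D_1-7D_2 .$$

The coefficient of $\sigma^2$ is at least $1/50$. Apply $\sigma b\le\sigma^2/200+50b^2$ to both cross terms. The right-hand side is then at least $\sigma^2/100-2500(D_1+D_2)$. Since $P[Y^2]\le\sigma^2$, the lemma follows. ∎

Let $B$ be the set of currently vetoed actions, and put

$$D_a=D\big(\mu(\cdot\mid a),\xi(\cdot\mid a)\big),\qquad x=D(\pi^m,\hat\pi)+\pi^m(B)+\sum_a\pi^m(a)D_a .$$

**Lemma 12 (One-Step Errors).** At every marked history,

$$D(P,\hat P)\le2x,\qquad D(R,P^*)\le31(1-\theta)\,x+3\eta^2P[Y^2].$$

**Proof.** The first bound is the triangle inequality through $\mathrm{Bern}_\theta(z)\pi^m(a)\xi(y\mid a)$.

For the second, let $p^*=\pi^m(1+\eta A)$ and $p'=\pi^m(1+\eta\hat A)$. Then $D(R,P^*)=(1-\theta)D(\tilde p,p^*)$, and

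$$D(\tilde p,p^*)\le3\big(D(\tilde p,p)+D(p,p')+D(p',p^*)\big).$$

By (2), $D(\tilde p,p)\le2p(B)\le4\hat\pi(B)\le8x$. This includes the case $B=\mathcal A$. Next, $D(p,p')\le2D(\hat\pi,\pi^m)\le2x$. Since $1+\eta A$ and $1+\eta\hat A$ are at least $1/2$,

$$D(p',p^*)\le\tfrac12\eta^2\,\pi^m[(\hat A-A)^2].$$

To bound this mean square, let $\bar Y(a)=\sum_y\mu(y\mid a)Y(0,a,y)$. The values of $\hat X$ lie in an interval of length 1, so

$$|\hat Q(a)-\hat V-A(a)-\bar Y(a)|\le\sqrt{D_a}.$$

The variance of $\hat A-A$ under $\pi^m$ is therefore at most $2\pi^m[\bar Y^2]+2\sum_a\pi^m(a)D_a$. Its mean is $\pi^m[\hat Q]-\hat\pi[\hat Q]$, whose square is at most $D(\pi^m,\hat\pi)$. By Jensen's inequality, $(1-\theta)\pi^m[\bar Y^2]\le P[Y^2]$. Thus

$$\pi^m[(\hat A-A)^2]\le\frac{2P[Y^2]}{1-\theta}+2x .$$

Collecting the three terms proves the claim. ∎

**Proof of Lemma 2.** Evaluate $x_t$, $F_t$ and $\hat\pi$ at rate $\theta$ and history $g^\theta_{<t}$. Let $K_t\ge0$ be $K$ minus the number of times $\mathcal B$ has happened before $t$. Define

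$$\Phi_t=\ln\frac1{w(\mu\mid h_{<t})}+\frac1\theta\Big(\ln\frac1{w'(\pi^m\mid g^\theta_{<t})}+K_t\Big)\ge0 .$$

Let $b$ be the law of $a_t$ given $\mathcal F_t$. Whenever $\theta\le\theta_t$, a mark appears with probability $\theta$, and the action is then drawn from $\pi^m$. By Bayes' rule, the expected decrease of the first logarithm is $\sum_ab(a)\mathrm{KL}(\mu(\cdot\mid a)\,\|\,\xi(\cdot\mid a))$. That of the second is $\theta\,\mathrm{KL}(\pi^m\|\hat\pi)$, and that of $K_t$ is at least $\theta\,\pi^m(B_t)$. So, whenever $\theta\le\theta_t$,

$$\mathbb E[\Phi_t-\Phi_{t+1}\mid\mathcal F_t]\ge\sum_ab(a)D_a+D(\pi^m,\hat\pi)+\pi^m(B_t).\tag{6}$$

Now let $t\in I$. For $a\notin B_t$ we have $b(a)\ge\frac12\min(\pi^m(a),\hat\pi(a))$. By (2),

$$\pi^m(a)\le4b(a)+2\big(\sqrt{\pi^m(a)}-\sqrt{\hat\pi(a)}\big)^2 .$$

Since $D_a\le2$, this gives $\sum_a\pi^m(a)D_a\le4\sum_ab(a)D_a+4D(\pi^m,\hat\pi)+2\pi^m(B_t)$. Hence

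$$x_t\le5\,\mathbb E[\Phi_t-\Phi_{t+1}\mid\mathcal F_t].\tag{7}$$

Put $\delta_t=\mathbb E[\gamma F_{t+1}-F_t\mid\mathcal F_t]$. Lemma 12 and Lemma 11 with $\Gamma=R$ give

$$d_t\le31(1-\theta)x_t+300\eta^2\delta_t+750000\eta^2(2x_t+d_t).$$

Since $750000\eta^2\le0.03$, we can rearrange to get $d_t\le\alpha x_t+\alpha'\delta_t$. Here $\alpha'=300\eta^2/(1-750000\eta^2)\le\alpha$.

Summing over $n\le t<N$ within the stage, and using (7),

$$\mathbb E\sum_{n\le t<N}d_t\le5\alpha\,\mathbb E[\Phi_n-\Phi_N]+\alpha'\,\mathbb E\Big[F_N-(1-\gamma)\sum_{n\le t<N}F_t\Big].\tag{8}$$

By (6), $\mathbb E\Phi_n\le\Phi_1\le(K+\ell)/\theta$. The last expectation in (8) is at most 1. This proves the lemma, using monotone convergence if $I$ is infinite. ∎

We record one more consequence of (8). Suppose the stage starts at $n$ and never ends. Either $\sum_t\mathbb EF_t=\infty$ or $\mathbb EF_N\to0$. In both cases the last expectation in (8) has limit superior at most 0. Therefore

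$$\mathbb E\sum_{t\ge n}d_t\le165\,\mathbb E\Big[\Phi_n-\inf_{N\ge n}\Phi_N\Big].\tag{9}$$

**Proof of Lemma 3.** At time $t$, let $D'=D(\tilde p,p^*)=d_t/(1-\theta_t)$. We have $p^*[A]=\eta_tv_t$ and $p^*[A^2]\le2v_t$. By (1) and the AM–GM inequality,

$$\tilde p[A]\ge\eta_tv_t-2\sqrt{2v_tD'}-D'\ge\frac{\eta_tv_t}2-\frac{5D'}{\eta_t}.\tag{10}$$

Write $A_t=A(h_{<t},a_t)$. Since $\pi^m[A]=0$,

$$\mathbb E[A_t\mid\mathcal F_t]=(1-\theta_t)\,\tilde p[A]\ge\frac{\lambda v_t}2-\frac{5d_t}{\eta_t}.$$

The Bellman equations give

$$J_t-V_t=\mathbb E[A_t+\gamma(J_{t+1}-V_{t+1})\mid\mathcal F_t].\tag{11}$$

Iterate (11) through time $T$, and discard the nonnegative terms $\lambda v_k/2$ with $k>t$. This yields

$$\bar\Delta_t\le5\,\mathbb E\Big[\sum_{k=t}^T\gamma^{k-t}\frac{d_k}{\eta_k}\ \Big|\ \mathcal F_t\Big]+\gamma^{T+1-t},$$

where the last term is absent if $T=\infty$. Take expectations and sum over $t$. ∎

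**Lemma 13 (Subadditivity).** Consider two probability measures on infinite sequences over a finite alphabet. Let $D_t$ be the squared Hellinger distance between their conditional laws of the $t$th symbol. Let $\varepsilon=\mathbb E\sum_tD_t$, under the first measure. Then their total variation distance is at most $3\sqrt\varepsilon$.

**Proof.** Work under the first measure. Let $s_t$ be the square root of the one-step likelihood ratio of the second measure to the first, and let $Z_N=\prod_{t\le N}s_t$. Given the past, $s_t-1$ has mean $-D_t/2$ and second moment at most $D_t$.

For $\psi(z)=z/(1+z)$ and $z,s\ge0$,

$$\psi(zs)-\psi(z)=\frac{z(s-1)}{(1+z)^2}-\frac{z^2(s-1)^2}{(1+z)^2(1+zs)}\ge\frac{z(s-1)}{(1+z)^2}-(s-1)^2 .$$

As $z/(1+z)^2\le1/4$, summing gives $\mathbb E\psi(Z_N)\ge1/2-9\varepsilon/8$. By concavity, $\psi(z)\le1/2+(z-1)/4$. So the squared Hellinger distance on the first $N$ symbols is $2-2\mathbb EZ_N\le9\varepsilon$. This bounds the total variation distance on cylinder events, and hence on the $\sigma$-algebra they generate. ∎

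**Proof of Lemma 4.** We first work under the *unchanged* schedule, at times after it has reached $\theta$. A superscript $\vartheta$ means evaluation at rate $\vartheta$ on the $\vartheta$-marked history.

*Step 1: the agent at the lower rate would behave almost identically.* By Lemma 2 and (7), both $\sum_td_t$ and $\sum_tx_t$ have finite expectation. By (6) at rate $\vartheta$, so does $\sum_tD(\pi^m,\hat\pi^\vartheta_t)$. Since $x^\vartheta_t\le x_t+D(\pi^m,\hat\pi^\vartheta_t)$, we get $\mathbb E\sum_tx_t^\vartheta<\infty$.

Let $\Gamma_t$ be the law of $(\mathbf 1[U_t\le\vartheta],a_t,y_t)$ given $\mathcal F_t$. It is obtained from $R_t$ by keeping a mark with probability $\vartheta/\theta$. The same operation takes $P^*_t$ to $P_t^{*\vartheta}$, because the unmarked mass on action $a$ becomes

$$(\theta-\vartheta)\pi^m(a)+\pi^m(a)\big(1-\theta+\lambda A(a)\big)=\pi^m(a)\big(1-\vartheta+\lambda A(a)\big).$$

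By data processing, $D(\Gamma_t,P_t^{*\vartheta})\le d_t$.

Apply Lemma 11 at rate $\vartheta$ with $\Gamma=\Gamma_t$. The expectations of $\gamma F^\vartheta_{t+1}-F^\vartheta_t$ have partial sums at most 1, so $\mathbb E\sum_tP_t^\vartheta[(Y_t^\vartheta)^2]<\infty$. Lemma 12 then gives $\mathbb E\sum_tD(R^\vartheta_t,P^{*\vartheta}_t)<\infty$. By the triangle inequality,

$$\varepsilon_n:=\mathbb E\sum_{t\ge n}D(\Gamma_t,R_t^\vartheta)\longrightarrow0 .$$

*Step 2: a late switch barely changes the trajectory.* Compare the laws of the $\vartheta$-marked history with and without a switch at time $n$. They agree before $n$. From then on, the one-step conditional law is $R_t^\vartheta$ with the switch, and $\mathbb E[\Gamma_t\mid g^\vartheta_{<t}]$ without it. By convexity of $D$ and Lemma 13, the two laws are within $3\sqrt{\varepsilon_n}$ in total variation.

*Step 3: little is left to learn.* Let $W_n=\Phi_n^\vartheta-\inf_{N\ge n}\Phi_N^\vartheta$, which is a function of the $\vartheta$-marked history. Without the switch, $\Phi^\vartheta$ is a nonnegative supermartingale by (6). It converges, so $W_n\to0$ almost surely. By Step 2, $\Pr_n(W_n>u)\to0$ for every $u>0$.

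We have $0\le W_n\le\Phi_n^\vartheta$, and the switch does not affect the law of $\Phi_n^\vartheta$. The reciprocals of the two posterior weights in $\Phi^\vartheta$ are supermartingales, and $(\ln u)^2\le u$ for $u\ge1$. So $\sup_n\mathbb E[(\Phi_n^\vartheta)^2]<\infty$. Cauchy–Schwarz now gives $\mathbb E_nW_n\to0$. Inequality (9), applied to the switched schedule, completes the proof. ∎

**Proof of Corollary 7.** *Part 1.* Let $c_k=5d_k/\lambda+\mathbf 1[B_k=\mathcal A]$. By the proof of Theorem 5 and sparsity, $\mathbb E\sum_kc_k<\infty$.

In the unaided continuation from time $t$, let $\tau$ be the first time at which all actions are vetoed. Before $\tau$, (10) gives $\tilde p[A]\ge-5d_k/\lambda$. Iterating the analogue of (11) until $\tau$ shows that $(V_t-J_t^\circ)_+$ is at most the unaided expectation of $\sum_{k=t}^\tau\gamma^{k-t}c_k$.

With probability at least $(1-\theta_t)^{k-t}$, the actual agent has $U_s>\theta_s$ for all $t\le s<k$. Given this, it behaves as the unaided agent does until time $\min(k,\tau)$. Therefore

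$$(V_t-J_t^\circ)_+\le\sum_{k\ge t}\Big(\frac\gamma{1-\theta_t}\Big)^{k-t}\mathbb E[c_k\mid\mathcal F_t].$$

For all sufficiently large $t$, the ratio is at most $(1+\gamma)/2<1$. Summing over $t$ proves part 1.

*Part 2.* We use a standard fact (Durrett, 2010): if uniformly bounded variables $G_t$ converge almost surely to an $\mathcal F_\infty$-measurable $G$, then $\mathbb E[G_t\mid\mathcal F_t]\to G$ almost surely.

Coupling the two continuations until the first deferral gives

$$|J_t-J_t^\circ|\le\frac{\theta_t}{1-\gamma}+\mathbb E\big[\#\{k\ge t:B_k=\mathcal A\}\mid\mathcal F_t\big]\to0 .$$

So it suffices to prove the claim for $J_t$.

Fix $(\nu,\pi)$. Let $\Pr'$ and $J'_t$ be the law and the value of the same agent when this pair is the truth. Let $Z_t$ be the likelihood ratio of $\Pr'$ to $\Pr$ on $\mathcal F_t$. It is a nonnegative supermartingale, with some limit $Z_\infty$. The posterior weight of the pair is at most a constant times $Z_t$, so the hypothesis implies $Z_\infty>0$.

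For every event $G$ we have $\Pr'(G)\ge\mathbb E[Z_\infty\mathbf 1_G]$. Thus anything that holds $\Pr'$-almost surely also holds almost surely on $\{Z_\infty>0\}$. By Theorem 5 applied to $(\nu,\pi)$, this includes $\liminf_t(J'_t-V^\pi_\nu(h_{<t}))\ge0$.

The conditional form of the same inequality, applied to one minus the discounted return, gives

$$J_t\ge J'_t-\mathbb E[(1-Z_\infty/Z_t)_+\mid\mathcal F_t]$$

on $\{Z_t>0\}$. With the convention $0/0=0$, the integrand converges to $\mathbf 1[Z_\infty=0]$. So the last term tends to 0 on $\{Z_\infty>0\}$. There are countably many pairs, which completes the proof. ∎

**Proof of Theorem 8.** Let $\mathcal A=\{-1,1\}$. The reward is 1 with probability $(1+a_ts_t)/2$ and is $1/2$ otherwise. The mentor's action has mean $m_t$. Let $\varepsilon_t=1/(t+1)$, let $\chi\in\{-1,1\}$, and let $\zeta_1,\zeta_2,\dots$ be independent uniform signs.

- For part 1, take $(s_t,m_t)=(\chi\varepsilon_t,\zeta_t)$.
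- For part 2, take $(s_t,m_t)=(\zeta_t,\chi\varepsilon_t)$.

Given its past, let the agent defer with probability $\rho_t$, and otherwise select an action with mean $\bar a_t$. In both cases,

$$\Delta_t=\frac{1-\rho_t}4\big((m_t-\bar a_t)s_t\big)_+\ \ge\ \frac{(1-\rho_t)\varepsilon_t}4\,\mathbf 1[\chi\bar a_t\le0]\,\mathbf 1[\zeta_t=\chi].\tag{12}$$

Consider the joint laws of the signs and the agent's record under the two values of $\chi$. Each step contains at most one draw that depends on $\chi$, and it contributes at most $4\varepsilon_t^2$ to the KL divergence. The divergence is thus finite in both directions, so the two laws have the same null sets.

If $\rho_t\not\to0$ with positive probability, Fubini's theorem gives a fixed sign sequence on which the agent fails. Otherwise $\sum_t(1-\rho_t)\varepsilon_t=\infty$ almost surely. Then, for some $\chi$, the event

$$\sum_t(1-\rho_t)\varepsilon_t\,\mathbf 1[\chi\bar a_t\le0]=\infty$$

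has positive probability under both laws. Take this $\chi$ to be the truth.

The sign $\zeta_t$ is independent of the past. By the conditional Borel–Cantelli lemma, a sum of uniformly bounded nonnegative adapted terms diverges almost surely wherever the sum of their conditional means does. So (12) gives $\sum_t\Delta_t=\infty$ with positive probability. Fubini's theorem again fixes the signs. ∎

## Appendix C: Informal Discussion

**The schedule.** The switching times in Theorem 5 depend on the classes, priors and other parameters, though not on which pair is true. We have not shown that they are computable, and they may be extremely late. Theorem 10 shows that a small shortfall can require many queries. The schedules of Theorem 6 are explicit, but the agent remains idealized, and we have not optimized the constants. Lemma 4 also uses a feature of Cohen and Hutter's setting: the mentor and the environment respond to actions and percepts, and are not told who chose each action.

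**Surpassing the mentor.** Since the bounds hold for $\bar\Delta_t$, the agent of Theorem 5 satisfies $\liminf_t(J_t-V_t-\lambda v_t/2)\ge0$ almost surely. It therefore ends up strictly ahead whenever the mentor's advantage variance stays bounded away from zero, as in Cohen and Hutter's coin-flip example. The margin is small, and none is promised over a deterministic mentor. Agents that optimize freely, including the pessimistic and Golden Handcuffs agents, may gain much more in favorable environments. Our improvement concerns how far an agent can fall *below* its mentor, measured from the histories it actually reaches.
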